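\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}
\numberwithin{equation}{section}

\newcommand{\Rp}{\mathbb{R}^+}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\upsub}{\mathbin{\overline{\ominus}}}
\newcommand{\losub}{\mathbin{\underline{\ominus}}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\A}{\textup{\textsf{A}}}

\title{A Short Proof of the Stability Theorems\\
for Discrete Optimization with Generalized Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chistyakov and Pardalos determined how far a single cost can be moved without
destroying the optimality of a solution to the problem
\[
\textstyle\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\CS,
\]
where $\oplus$ is a generalized addition (an \A-operation). For strict $\oplus$ they
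showed that the resulting tolerance function does not depend on the optimal solution.
We give a short self-contained proof of these theorems in their full generality. The
calculus of generalized subtractions behind the original proof is replaced by one
observation: every increase of a cost is the $\oplus$-addition of a constant. No
cancellation is involved, so strict and nonstrict operations are handled together. As a
by-product, the two-sided estimate of Chistyakov and Pardalos for the upper stability
bound is an equality for every \A-operation.

\medskip\noindent
\emph{MSC:} Primary 90C31; secondary 90C27.
\end{abstract}

\section{Introduction.}\label{s:intro}

This paper gives a simpler proof of the stability theorems of Chistyakov and Pardalos
\cite{CP} for the problem
\begin{equation}\label{e:P}
f_C(S)=\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\CS.
\end{equation}
Here $X$ is a finite set, $\CS$ is a family of nonempty subsets of $X$ (trajectories)
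with $\cup\CS=X$ and $\cap\CS=\varnothing$, and $C:X\to\Rp$ assigns costs, where
$\Rp$ is $[0,\infty)$ or $(0,\infty)$. Costs are combined by an \A-operation $\oplus$
(Definition~\ref{d:A}), for instance the sum, the product or the maximum. One fixes an
optimal solution $S^*$ and an element $x$, and asks for which values of the cost of $x$
the solution $S^*$ stays optimal. The main result of \cite{CP} consists of the upper and
lower bounds for this cost (Theorems 4.7 and 5.2 there) and the invariance of the
tolerance function built from them (Theorem 6.2). We prove these three theorems and,
since little extra work is needed, the other five theorems of \cite{CP}. Numbering and
comparisons refer to the arXiv text; the journal version is \cite{CP15}.

For the ordinary sum, the bounds come from minimizing separately over the trajectories
that contain $x$ and those that avoid it. This idea, which we use as well, goes back to
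Libura \cite{Libura}. Sums, products and maxima are treated case by case in
\cite{GJM}, and extremal values of additive tolerances in \cite{CGP}. Later work on
these three objectives concerns algorithms \cite{KM,TJ} and simultaneous changes of
several costs \cite{JP,JT}. Strict operations could be reduced to the sum by Acz\'el's
representation theorem \cite{Aczel}, but that theorem is deeper than the statements to be
proved and does not apply to nonstrict operations. For general \A-operations we know of
no proof other than that of Chistyakov and Pardalos.

Their proof develops a calculus for two generalized subtractions
\cite[Lemmas 2.11, 2.13, 2.15--2.18]{CP}. Stability under an increase of a cost is then
obtained by cancellation if $\oplus$ is strict, and by a separate analysis of the
perturbed objective if $\oplus=\max$. Invariance of the tolerance function is checked by
comparing two optimal solutions.

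We avoid these steps as follows. Suppose that the cost $c$ of $x$ is raised to $\gamma$.
By the intermediate value theorem, $\gamma=t\oplus c$ for some $t$. The value of each
trajectory $S$ containing $x$ therefore changes from $f_C(S)$ to $t\oplus f_C(S)$. This
map is nondecreasing, so a best trajectory through $x$ remains a best one, whatever the
operation. The same substitution evaluates the upper bound, in a form from which the upper
tolerance can be read off. Finally, the tolerance function is invariant because it is
given by a formula, \eqref{e:T} below, in which no optimal solution occurs.

The ingredients are classical. Solvability of $t\oplus c=\gamma$ for $\gamma\ge c$ is the
divisibility axiom of Burkard, Hahn and Zimmermann \cite{BHZ}. Its derivation from
continuity, like the equivalences \eqref{e:adj}, is familiar for triangular norms
\cite{Hajek}. For the classical objectives, independence of the optimal solution is
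known to follow from explicit formulas (\cite{GJM}, \cite[Section~1]{KM}). From \cite{CP}
we take the definitions and keep three short steps: the derivation of parts (a) of
Theorems \ref{t:up} and~\ref{t:low}, the bracketing in Theorem~\ref{t:low}(b), and the
choice of elements in Theorem~\ref{t:ext}. Our contribution is the use of divisibility in
place of the subtraction calculus. It also shows that the upper stability interval is
exact and independent of $S^*$ for all \A-operations, which \cite{CP} proves for strict
operations and for $\max$.

Section~\ref{s:A} contains the two lemmas on \A-operations that we need, and
Section~\ref{s:OP} fixes notation for problem \eqref{e:P}. Increases of a cost are
studied in Section~\ref{s:up}, decreases in Section~\ref{s:low}, and the tolerance
function in Section~\ref{s:T}.

\section{\A-operations and their subtractions.}\label{s:A}

\subsection{Definition.}\label{d:A}
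As in \cite[Sections 2.1--2.4]{CP}, an \emph{\A-operation} on $\Rp$ is a continuous,
associative, commutative operation $\oplus$ on $[0,\infty)$ that is nondecreasing in each
variable, maps $\Rp\times\Rp$ into $\Rp$, has a neutral element $\e\in\Rp$, and satisfies
$t\oplus v\to\infty$ as $t\to\infty$ for every $v\in\Rp$. It is required to be of one of
two kinds:
\begin{itemize}
\item an \emph{addition}: $\Rp=[0,\infty)$ and $\e=0$;
\item a \emph{multiplication}: $\Rp=(0,\infty)$ and $0\oplus v=0$ for all $v>0$.
\end{itemize}
It is \emph{strict} if $t\mapsto t\oplus v$ is strictly increasing for every $v\in\Rp$.
For $v,w\in\Rp$ the \emph{upper} and \emph{lower subtractions} are
\[
w\upsub v=\max\{t\in\Rp:t\oplus v\le w\},\qquad
w\losub v=\min\{t\in\Rp:t\oplus v\ge w\},
\]
the first being left undefined when its set is empty.

\subsection{Lemma.}\label{l:ivt}
{\em Let $v,w\in\Rp$. If $\oplus$ is an addition and $w<v$, then $w\upsub v$ is undefined
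and $w\losub v=0$. In all other cases, in particular whenever $w\ge v$, the solutions
$t\in\Rp$ of $t\oplus v=w$ form the nonempty interval $[w\losub v,\,w\upsub v]$.}

\begin{proof}
The function $t\mapsto t\oplus v$ on $[0,\infty)$ is continuous, nondecreasing and
unbounded. Its value at $0$ is $v$ for an addition and $0$ for a multiplication. In the
exceptional case all its values exceed $w$. Otherwise, by the intermediate value theorem,
it equals $w$ on a nonempty compact interval, which does not contain $0$ if $\oplus$ is a
multiplication. It is less than $w$ to the left of this interval and greater than $w$ to
the right.
\end{proof}

Thus the extrema in Definition~\ref{d:A} are attained. By monotonicity, for $t\in\Rp$,
\begin{equation}\label{e:adj}
t\oplus v\le w\iff t\le w\upsub v,\qquad\quad
t\oplus v\ge w\iff t\ge w\losub v,
\end{equation}
the first equivalence holding whenever $w\upsub v$ is defined.

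\subsection{Examples.}\label{ex:sub}
(a) If $\oplus$ is strict, then $t\oplus v=w$ has at most one solution. When it exists,
it equals both $w\losub v$ and $w\upsub v$, and we denote it by $w\ominus v$. It is
strictly increasing in $w$, and $v\ominus v=\e$. Hence
\begin{equation}\label{e:sign}
w\ominus v>\e,\ =\e,\ <\e\qquad\text{according as}\qquad w>v,\ w=v,\ w<v.
\end{equation}

(b) If $\oplus=\max$, the definitions give
\begin{equation}\label{e:max}
w\upsub v=w\quad(v\le w),\qquad\quad
w\losub v=\begin{cases}w&\text{if }v<w,\\0&\text{if }v\ge w.\end{cases}
\end{equation}

For nonstrict $\oplus$ one cannot recover $r$ from $c\oplus r$. The next lemma, which is
the key step, shows that this does not matter as long as $c$ is only increased.

\subsection{Lemma.}\label{l:key}
{\em Let $c,r,r'\in\Rp$ and $c\oplus r=c\oplus r'=m$. Then
\begin{itemize}
\item[\rm(a)] $\gamma\oplus r=\gamma\oplus r'$ for every $\gamma\ge c$;
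\item[\rm(b)] $a\upsub r=c\oplus(a\upsub m)\ge c$ for every $a\ge m$.
\end{itemize}}

\begin{proof}
(a) By Lemma~\ref{l:ivt}, $\gamma=t\oplus c$ for some $t\in\Rp$, so both sides equal
$t\oplus m$.

(b) Put $s=a\upsub m$. Since $c\oplus r\le a$, the number $q=a\upsub r$ is defined and
$q\ge c$. Write $q=t\oplus c$. Then $t\oplus m=q\oplus r\le a$, so $t\le s$ and
$q\le c\oplus s$. Conversely, $(c\oplus s)\oplus r=s\oplus m\le a$ gives
$c\oplus s\le q$.
\end{proof}

\section{The optimization problem.}\label{s:OP}

\subsection{Notation.}\label{ss:not}
For $Y\subset X$ put $F_C(Y)=\bigoplus_{y\in Y}C(y)$, with $F_C(\varnothing)=\e$. Let
$\CS^*$ be the set of optimal solutions of \eqref{e:P} and $m$ the optimal value. For
$x\in X$ let $\CS_x$ and $\CS_{-x}$ be the families of trajectories that contain and
avoid $x$, respectively; both are nonempty. We write
\[
c=C(x),\qquad a=\min_{S\in\CS_{-x}}f_C(S),\qquad b=\min_{S\in\CS_x}f_C(S),\qquad
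\rho=\min_{S\in\CS_x}F_C(S\setminus\{x\}),
\]
and $a(x)$, $b(x)$ when $x$ varies. In \cite{CP} the numbers $m$, $a$, $b$, $\rho$ appear
as $f_C(\CS^*)$, $f_C(\CS^*_{-x})$, $f_C(\CS^*_x)$, $F_C(S_x\setminus\{x\})$. We have
$m=\min\{a,b\}$ and, by monotonicity, $b=c\oplus\rho$. Moreover,
\begin{equation}\label{e:ab}
b=m\iff x\in\cup\CS^*,\qquad\quad a=m\iff x\notin\cap\CS^*.
\end{equation}

\subsection{Perturbing one cost.}\label{ss:pert}
Fix $S^*\in\CS^*$ and $x\in X$. Let $f_\gamma$ be the objective function obtained by
changing the cost of $x$ to $\gamma\in\Rp$. For $\CS_1\subset\CS$ put
\[
\Gamma(\CS_1)=\{\gamma\in\Rp:f_\gamma(S^*)\le f_\gamma(S)\text{ for all }S\in\CS_1\}.
\]
Thus $S^*$ stays optimal exactly when $\gamma$ lies in
$\Gamma(\CS)=\Gamma(\CS_{-x})\cap\Gamma(\CS_x)$. The minimum of $f_\gamma$ is $a$ on
$\CS_{-x}$ and $\gamma\oplus\rho$ on $\CS_x$, so
\begin{equation}\label{e:G}
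\Gamma(\CS_{-x})=\{\gamma\in\Rp:f_\gamma(S^*)\le a\},\qquad
\Gamma(\CS_x)=\{\gamma\in\Rp:f_\gamma(S^*)\le\gamma\oplus\rho\}.
\end{equation}

\section{Upper stability intervals.}\label{s:up}

\subsection{The upper bound.}
Let $x\in S^*$ and $r=F_C(S^*\setminus\{x\})$. Then $b=m$, so
\begin{equation}\label{e:in}
f_\gamma(S^*)=\gamma\oplus r,\qquad c\oplus r=c\oplus\rho=m\le a.
\end{equation}
The upper stability bound and its two estimates from \cite{CP} are
\[
C^+=\max\Gamma(\CS_{-x}),\qquad C_1^+=a\upsub(m\upsub c),\qquad
C_2^+=a\upsub(m\losub c).
\]
The following theorem contains \cite[Theorem~4.7]{CP}. There, (b) appears as
$c\le C_1^+\le C^+\le C_2^+$, and both the equality of the three bounds and (c) are
obtained for strict $\oplus$ and for $\max$.

\subsection{Theorem.}\label{t:up}
{\em Let $\oplus$ be any \A-operation, $S^*\in\CS^*$ and $x\in S^*$. Then
\begin{itemize}
\item[\rm(a)] $C^+=a\upsub r$ and $\Gamma(\CS_{-x})=\{\gamma\in\Rp:\gamma\le C^+\}$;
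\item[\rm(b)] $C_1^+=C^+=C_2^+=c\oplus(a\upsub m)\ge c$; in particular,
  $C_1^+\in\Gamma(\CS_{-x})$;
\item[\rm(c)] $S^*$ stays optimal for all $\gamma\in[c,C^+]$, and $C^+=\max\Gamma(\CS)$;
\item[\rm(d)] if $\oplus$ is strict or $\oplus=\max$, then $C^+=(c\oplus a)\upsub m$, and
  in the latter case $C^+=a$.
\end{itemize}}

\begin{proof}
(a) By \eqref{e:G}, $\Gamma(\CS_{-x})$ is defined by $\gamma\oplus r\le a$, which holds
for $\gamma=c$. Apply \eqref{e:adj}.

(b) By \eqref{e:in} and Lemma~\ref{l:ivt}, each of $r$, $m\upsub c$ and $m\losub c$
solves $c\oplus t=m$. Apply Lemma~\ref{l:key}(b) to each of them.

(c) By \eqref{e:in} and Lemma~\ref{l:key}(a), $\gamma\oplus r=\gamma\oplus\rho$ for
$\gamma\ge c$. Hence $\Gamma(\CS_x)\supset[c,\infty)$, and the claim follows from (a)
and $C^+\ge c$.

(d) By (b), $C^+\oplus m=c\oplus(a\upsub m)\oplus m=c\oplus a$, which is the claim for
strict $\oplus$. For $\max$ we have $c\le m\le a$, so $c\oplus(a\upsub m)$ and
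$(c\oplus a)\upsub m$ both equal $a$ by \eqref{e:max}.
\end{proof}

\subsection{Remark.}
By (b), $C^+$ is the same for all optimal solutions containing $x$. The formula in (d),
unlike that in (b), can fail for other operations. Take
$u\oplus v=\max\{u,v,\min\{1,u+v\}\}$, the operation $A_6$ of \cite{CP}, with
$\CS=\{\{x\},\{y\}\}$, $C(x)=1/2$ and $C(y)=3/4$. Then $C^+=3/4$, whereas
$(c\oplus a)\upsub m=1\upsub\frac12=1$.

\subsection{Definition.}
For strict $\oplus$, the \emph{upper tolerance} of $x\in S^*$ is
$u_{S^*}(x)=C^+\ominus c$. It exists because $C^+\ge c$.

\subsection{Theorem.}\label{t:u}
(\cite[Theorem~4.11]{CP}.)
{\em For strict $\oplus$ and $x\in S^*$ we have $u_{S^*}(x)=a\ominus m\ge\e$. The
conditions $u_{S^*}(x)=\e$, $C^+=c$ and $a=m$ are equivalent.}

\begin{proof}
Theorem~\ref{t:up}(b) says that $a\ominus m$ solves $t\oplus c=C^+$. The rest is
\eqref{e:sign}.
\end{proof}

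\section{Lower stability intervals.}\label{s:low}

\subsection{The lower bound.}
Let $x\notin S^*$. Then $f_\gamma(S^*)=m=a\le b$ for all $\gamma$. The lower stability
bound and its two estimates from \cite{CP} are
\[
C^-=\min\Gamma(\CS_x),\qquad C_1^-=m\losub(b\upsub c),\qquad C_2^-=m\losub(b\losub c).
\]

\subsection{Theorem.}\label{t:low}
(\cite[Theorem~5.2 and Lemma~4.5]{CP}.)
{\em Let $\oplus$ be any \A-operation, $S^*\in\CS^*$ and $x\in X\setminus S^*$. Then
\begin{itemize}
\item[\rm(a)] $C^-=m\losub\rho$ and $\Gamma(\CS)=[C^-,\infty)$;
\item[\rm(b)] $C_1^-\le C^-\le C_2^-\le c$; in particular, $C_2^-\in\Gamma(\CS)$;
\item[\rm(c)] if $\oplus$ is strict, then $C_1^-=C^-=C_2^-=(c\oplus m)\losub b$;
\item[\rm(d)] if $\oplus=\max$, then
\[
C_1^-=0,\qquad
C^-=\begin{cases}m&\text{if }\rho<m,\\0&\text{if }\rho\ge m,\end{cases}\qquad
C_2^-=\begin{cases}m&\text{if }c=b,\\0&\text{if }c<b.\end{cases}
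\]
\end{itemize}}

\begin{proof}
(a) By \eqref{e:G}, $\Gamma(\CS_{-x})=\Rp$, and $\Gamma(\CS_x)$ is defined by
$\gamma\oplus\rho\ge m$. Apply \eqref{e:adj}.

(b) Since $c\oplus\rho=b$, Lemma~\ref{l:ivt} gives $b\losub c\le\rho\le b\upsub c$. The
set $\{t:t\oplus v\ge m\}$ grows with $v$, so its minimum $m\losub v$ is nonincreasing in
$v$. This proves the first two inequalities. The third holds because
$c\oplus(b\losub c)=b\ge m$.

(c) Here $b\losub c=\rho=b\upsub c$. Also, $\gamma\oplus\rho\ge m$ is equivalent to
$\gamma\oplus b\ge c\oplus m$, as one sees by $\oplus$-adding $c$ to both sides.

(d) Substitute \eqref{e:max}, using $m\losub b=0$ and $m\losub0=m$.
\end{proof}

\subsection{Remark.}
In contrast to $C^+$, the bound $C^-$ is not determined by $c$, $a$ and $b$. Let
$\oplus=\max$, $\CS=\{\{x,z\},\{y\}\}$, $C(x)=2$ and $C(y)=1$. Then $C^-=C_2^-=1$ if
$C(z)=0$, and $C^-=C_1^-=0$ if $C(z)=1$. In both cases $c=b=2$ and $a=1$.

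\medskip
It remains to lower the cost of an element of $S^*$. The hypotheses below include all the
cases of \cite[Theorem~5.4]{CP}.

\subsection{Theorem.}\label{t:free}
{\em Let $S^*\in\CS^*$ and $x\in S^*$. Then $S^*$ stays optimal for all $\gamma\in\Rp$
with $\gamma\le c$ in each of the following cases: {\rm(i)} $\oplus$ is strict;
{\rm(ii)} $\oplus=\max$ and $c<m$; {\rm(iii)} $\oplus=\max$ and $m\le\rho$;
{\rm(iv)} $\CS^*=\{S^*\}$.}

\begin{proof}
Such $\gamma$ lie in $\Gamma(\CS_{-x})$, since $c\le C^+$. By \eqref{e:G} and
\eqref{e:in} it is enough to show that $r=\rho$. Both numbers solve $c\oplus t=m$, and in
cases (i) and (ii) this equation has only one solution. In case (iii),
$\rho\le r\le m\le\rho$. In case (iv), a trajectory attaining $\rho$ has value
$c\oplus\rho=m$, so it is $S^*$.
\end{proof}

\subsection{Definition.}
For strict $\oplus$, the \emph{lower tolerance} and the \emph{extended lower tolerance}
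of $x\notin S^*$ are $\ell_{S^*}(x)=c\ominus C^-$ and
$\overline\ell_{S^*}(x)=b\ominus m$. They exist because $c\ge C^-$ and $b\ge m$. For any
$x\in X$ we put $\lambda(t)=\min\{c,t\}$ if $\oplus$ is an addition, and $\lambda(t)=t$
if it is a multiplication.

\subsection{Theorem.}\label{t:l}
(\cite[Theorem~5.6]{CP}.)
{\em For strict $\oplus$ and $x\notin S^*$ we have
\[
\e\le\ell_{S^*}(x)=\lambda(b\ominus m)\le\overline\ell_{S^*}(x),
\]
and $\ell_{S^*}(x)=\e$ if and only if $C^-=c$. For an addition, $\ell_{S^*}(x)$ equals
$b\ominus m$ if $\rho\le m$, and equals $c$ if $\rho\ge m$.}

\begin{proof}
Write $\ell=\ell_{S^*}(x)$. The comparison with $\e$ is \eqref{e:sign}. If $\oplus$ is a
multiplication or $\rho\le m$, then $C^-\oplus\rho=m$ by Theorem~\ref{t:low}(a) and
Lemma~\ref{l:ivt}. Hence
\[
\ell\oplus m=\ell\oplus C^-\oplus\rho=c\oplus\rho=b,
\]
that is, $\ell=b\ominus m$. If $\oplus$ is an addition and $\rho\ge m$, then $C^-=0$ and
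$\ell=c$. Finally, $b\ominus m=(c\oplus\rho)\ominus m$ is at most $c$ if $\rho\le m$ and
at least $c$ if $\rho\ge m$. So $\ell=\min\{c,b\ominus m\}$ for an addition.
\end{proof}

\section{Tolerance functions.}\label{s:T}

From now on $\oplus$ is strict, as in \cite[Section~6]{CP}. Put $t^{-1}=-t$ for an
addition ($t\in\mathbb{R}$) and $t^{-1}=\e\ominus t$ for a multiplication ($t>0$). In both
cases $(t^{-1})^{-1}=t$ and $\e^{-1}=\e$, and $t>\e$ implies $t^{-1}<\e$; see
\eqref{e:sign}.

\subsection{Definition.}
Choose $S^*\in\CS^*$. The \emph{tolerance function} is $T_C(x)=u_{S^*}(x)$ for $x\in S^*$
and $T_C(x)=(\ell_{S^*}(x))^{-1}$ for $x\notin S^*$. The \emph{extended tolerance
function} $\overline T_C$ is defined in the same way with $\overline\ell_{S^*}$ in place
of $\ell_{S^*}$.

\subsection{Theorem.}\label{t:T}
(Cf.\ \cite[Theorem~6.2]{CP}.)
{\em For every choice of $S^*$ and every $x\in X$,
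\begin{equation}\label{e:T}
T_C(x)=\begin{cases}a\ominus b&\text{if }a\ge b,\\[2pt]
\bigl(\lambda(b\ominus a)\bigr)^{-1}&\text{if }a\le b,\end{cases}
\end{equation}
and $\overline T_C(x)$ is given by the same formula without $\lambda$. In particular,
neither function depends on $S^*$. For every $S^*\in\CS^*$ we have $T_C\ge\e$ on $S^*$
and $T_C\le\e$ on $X\setminus S^*$.}

\begin{proof}
The two lines of \eqref{e:T} agree when $a=b$, both giving $\e$. If $x\in S^*$, then
$m=b\le a$, and Theorem~\ref{t:u} gives the first line and $T_C(x)\ge\e$. If
$x\notin S^*$, then $m=a\le b$, and Theorem~\ref{t:l} gives the second line and
$T_C(x)\le\e$. For $\overline T_C$ use $\overline\ell_{S^*}(x)=b\ominus m$ instead.
\end{proof}

\subsection{Theorem.}\label{t:sign}
(\cite[Theorem~6.7 and Corollary~6.8]{CP}.)
{\em If $C>0$ on $X$, then
\[
\{T_C>\e\}=\cap\CS^*,\qquad\{T_C=\e\}=(\cup\CS^*)\setminus(\cap\CS^*),\qquad
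\{T_C<\e\}=X\setminus(\cup\CS^*).
\]
Consequently, $\{T_C\ge\e\}=\cup\CS^*$ and $\{T_C\le\e\}=X\setminus(\cap\CS^*)$, and the
optimal solution is unique if and only if $T_C$ does not take the value $\e$.}

\begin{proof}
Since $c>0$, we have $\lambda(t)>\e$ for $t>\e$. By \eqref{e:T} and \eqref{e:sign},
$T_C(x)$ is greater than, equal to or less than $\e$ according as $a>b$, $a=b$ or $a<b$.
Now apply \eqref{e:ab} with $m=\min\{a,b\}$. Uniqueness means that
$\cup\CS^*=\cap\CS^*$.
\end{proof}

\subsection{Theorem.}\label{t:ext}
(\cite[Theorem~6.10 and Corollary~6.11]{CP}.)
{\em Suppose that $C\ge\e$ on $X$ and $\CS^*=\{S^*\}$. Let $Y$ be the set of elements of
$X$ that lie in no trajectory $S\supseteq S^*$. Then, with $\min\varnothing=\infty$,
\[
\min_{y\notin S^*}(T_C(y))^{-1}\le\min_{y\notin S^*}(\overline T_C(y))^{-1}
\le\min_{x\in S^*}T_C(x)\le\min_{y\in Y}(\overline T_C(y))^{-1}.
\]
The first inequality is an equality for a multiplication. The other two are equalities
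if no trajectory properly contains another.}

\begin{proof}
The claims about the first inequality follow from Theorem~\ref{t:l}. We have
$T_C(x)=a(x)\ominus m$ for $x\in S^*$ and $(\overline T_C(y))^{-1}=b(y)\ominus m$ for
$y\notin S^*$. As $w\ominus m$ increases with $w$, it remains to compare $a(x)$ with
$b(y)$.

Given $x\in S^*$, take $S\in\CS_{-x}$ with $f_C(S)=a(x)$. By uniqueness, $f_C(S)>m$. Since
$C\ge\e$, every subset of $S^*$ has value at most $m$. So there is $y\in S\setminus S^*$,
and $b(y)\le f_C(S)=a(x)$.

Given $y\in Y$, take $S\in\CS_y$ with $f_C(S)=b(y)$. By the definition of $Y$ there is
$x\in S^*\setminus S$, and $a(x)\le f_C(S)=b(y)$.

If no trajectory properly contains another, then $Y=X\setminus S^*$, so the second and
fourth minima coincide.
\end{proof}

\end{document}
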